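\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newcommand{\cA}[1]{\ensuremath{(\mathrm{A}_{#1})}}
\newcommand{\cB}[1]{\ensuremath{(\mathrm{B}_{#1})}}
\newcommand{\cC}[1]{\ensuremath{(\mathrm{C}_{#1})}}

\begin{document}
\title{Data-Specific Reveal-or-Obscure:\\ A Short Privacy Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reveal-or-obscure (ROO) releases one sample from a dataset of $n$ observations over $k$ letters by returning either a random entry or a uniformly random letter. Tasnim, Gilani, Sankar and Kosut~\cite{roo} proposed a data-specific version, DS-ROO, and stated that it is $\epsilon$-differentially private ($\epsilon$-DP) for all parameters. We show that this statement is false, already for $n=3$ and $k=2$, and we give a short proof of every case in which it is true. These cases include all $n\ge 2k/(e^\epsilon-1)$, where the constant $2$ is best possible. The proof rests on one observation: each obscuring probability is the least solution of a linear inequality that its predecessor also solves. The same argument shows that a corrected DS-ROO is $\epsilon$-DP for all parameters. The correction changes nothing whenever the original algorithm is $\epsilon$-DP.
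\end{abstract}

\section{Introduction}
Synthetic records let an analyst see what sensitive data look like without access to the data themselves. Differential privacy~\cite{dwork} limits what such records can disclose about any one person. The most basic task of this kind is DP sampling~\cite{rsss}: given i.i.d.\ observations from an unknown distribution, privately release one record with nearly that distribution.

Tasnim \textit{et al.}~\cite{roo} study two samplers for a finite alphabet. The first, ROO, outputs a uniform letter with a fixed probability $q$ and a random entry of the dataset otherwise. Their Theorem~1 gives its privacy and accuracy. The second, DS-ROO, uses a probability $q_m$ that depends on the count $m$ of the rarest letter. Their Theorem~2 asserts that DS-ROO is $\epsilon$-DP. The argument for it takes three auxiliary lemmas and 75 numbered formulas, and it is the main subject of this paper.

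That theorem cannot be proved as printed, because it has counterexamples. We prove all of it that is true, and we recover the unrestricted statement by correcting the algorithm only at parameters where it fails.

\textbf{Main Contributions.}
\begin{itemize}
\item We give a short, self-contained privacy proof for DS-ROO under conditions that are also necessary. One induction of a few lines replaces Lemmas~2--4 of~\cite{roo}.
\item We show that these conditions hold whenever $n(e^\epsilon-1)\ge 2k$, and that the constant $2$ cannot be lowered.
\item We give a corrected recursion for $q_m$ that is $\epsilon$-DP for all $n$, $k$ and $\epsilon$, and that agrees with DS-ROO whenever DS-ROO is $\epsilon$-DP.
\item We also prove Theorem~1 of~\cite{roo}, unchanged, in a few lines.
\end{itemize}

\textbf{Related Work.}
Raskhodnikova \textit{et al.}~\cite{rsss} introduced DP sampling. Cheu and Nayak~\cite{cheu} analyze ROO in the form of subsampled randomized response, and our accuracy proof is their mixture argument written as a standard coupling. Vithana \textit{et al.}~\cite{vithana} mix the empirical distribution with non-uniform noise, using a weight that does not depend on the private data.

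The closest work is~\cite{roo}. From it we keep the case split on how the smallest count changes, the reduction to that count by comparing slopes, and two of the three inequalities used below. The third inequality and the minimality argument are what we add. Building a mechanism outward from a boundary by making privacy constraints tight is an idea also found in~\cite{doliveira}. The principle that a data-dependent noise level should vary slowly between neighbors goes back to smooth sensitivity~\cite{nrs}. Our proofs use no result from these papers. We know of no other analysis of DS-ROO.

\section{Problem Setup}
Fix integers $k\ge2$ and $n\ge1$, and let $[k]=\{1,\dots,k\}$. A dataset is a tuple $x^n\in[k]^n$, and the \emph{count} of a letter is the number of entries equal to it. Datasets that differ in at most one position are \emph{neighbors}. A sampler is a randomized map $\mathcal A:[k]^n\to[k]$.

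\begin{definition}[Accuracy of Sampling~\cite{axelrod,rsss}]
A sampler $\mathcal A$ is $\alpha$-accurate if, for every distribution $P$ on $[k]$ and $X^n$ drawn i.i.d.\ from $P$, the distribution $Q$ of $\mathcal A(X^n)$ satisfies
\[
d_{TV}(Q,P)=\max_{S\subseteq[k]}|Q(S)-P(S)|\le\alpha .
\]
\end{definition}

\begin{definition}[Differential Privacy~\cite{dwork}]
A sampler $\mathcal A$ is $\epsilon$-DP if, for all neighbors $x^n,\tilde x^n$ and all $y\in[k]$,
\[
\Pr\{\mathcal A(\tilde x^n)=y\}\le e^\epsilon\Pr\{\mathcal A(x^n)=y\}.
\]
\end{definition}

Summing over $y$ gives the usual definition in terms of events. Throughout, $\epsilon>0$ and
\[
\lambda=e^\epsilon,\quad N=\frac nk,\quad M=\lfloor N\rfloor,\quad a=(\lambda-1)N .
\]

\section{Reveal-or-Obscure (ROO)}
We first recall the sampler with a fixed obscuring probability.

\vspace{5pt}
\noindent\textbf{Algorithm 1:} ROO~\cite{roo,cheu}
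\begin{algorithmic}[1]
\Require Dataset $x^n$, alphabet size $k$, probability $q$
\State Draw $I\in[n]$ and $U\in[k]$ uniformly and independently;
\State \textbf{return} $U$ with probability $q$, and $x_I$ otherwise;
\end{algorithmic}
\vspace{5pt}

\begin{theorem}[Theorem 1 of~\cite{roo}]\label{th:roo}
For $0<q<1$, Algorithm~1 is $\epsilon$-DP and $\alpha$-accurate with
\[
\epsilon=\log\Big(1+\frac{k(1-q)}{nq}\Big),\qquad
\alpha=q\Big(1-\frac1k\Big).
\]
Eliminating $q$ gives the sampling complexity
\begin{equation}\label{eq:n}
n=\frac{k(1-\alpha)-1}{\alpha(e^\epsilon-1)} .
\end{equation}
\end{theorem}

Appendix~\ref{app:roo} contains the proof.

\section{Data-Specific Reveal-or-Obscure (DS-ROO)}
The smallest count of a dataset lies in $\{0,\dots,M\}$. DS-ROO assigns an obscuring probability to each of these values.

\vspace{5pt}
\noindent\textbf{Algorithm 2:} DS-ROO~\cite{roo}
\begin{algorithmic}[1]
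\Require Dataset $x^n$, alphabet size $k$, budget $\epsilon$
\State Set $q_0=1/(1+a)$;
\State For each integer $1\le m<N$ in turn, set
\begin{equation}\label{eq:rec}
q_m=\max\Big\{0,\frac{(N{-}m{-}1)q_{m-1}+1-(\lambda{-}1)m}{\lambda(N-m)}\Big\};
\end{equation}
\State If $N$ is an integer, set $q_N=q_{N-1}$;
\State Find the smallest count $m$ of $x^n$;
\State \textbf{return} the output of Algorithm 1 with $q=q_m$;
\end{algorithmic}
\vspace{5pt}

Formula~\eqref{eq:rec} is \cite[Eq.~(13)]{roo} with its coefficients written out. At $m=N$ it would divide by zero, so line~3 supplies a value. This choice has no effect on the output, since a dataset with smallest count $N$ yields a uniform letter for every $q$.

Write $r_m=1-q_m$. On a dataset with smallest count $m$, a letter of count $c$ is output with probability $L_m(c)/n$, where
\begin{equation}\label{eq:line}
L_m(c)=c+q_m(N-c)=N+r_m(c-N).
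\end{equation}
Thus $L_m$ is the line of slope $r_m$ through the point $(N,N)$. All counts of such a dataset lie between $m$ and
\[
h_m=n-(k-1)m\ \ge\ N .
\]
Privacy is governed by three inequalities:
\begin{align}
L_{m-1}(m+1)&\le\lambda L_m(m), \tag{$\mathrm{A}_m$}\\
L_m(m+1)&\le\lambda L_m(m), \tag{$\mathrm{B}_m$}\\
L_m(h_m)&\le\lambda L_{m-1}(h_m). \tag{$\mathrm{C}_m$}
\end{align}
The first two concern a rarest letter, and they restate \cite[Eqs.~(16), (14)]{roo}. The third concerns a most frequent letter.

By~\eqref{eq:line}, Algorithm~2 has the following description. The value $q_0$ makes \cB{0} an equality. For $1\le m<N$,
\begin{equation}\label{eq:least}
q_m\text{ is the least nonnegative solution of }\cA{m},
\end{equation}
and \cA{m} is an equality if $q_m>0$.

\begin{theorem}\label{th:ds}
Algorithm~2 is $\epsilon$-DP whenever $n(e^\epsilon-1)\ge2k$. For general parameters, it is $\epsilon$-DP if and only if both of the following hold:
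\begin{enumerate}
\item[(i)] $n<k$, or $k$ divides $n$, or $(e^\epsilon-1)\lfloor n/k\rfloor\ge1$;
\item[(ii)] \cC{m} is satisfied for $1\le m\le M$.
\end{enumerate}
\end{theorem}

The full proof is in Appendix~\ref{app:ds}.

\begin{IEEEproof}[Proof Sketch]
If \cB{m-1} holds, then keeping $q_m=q_{m-1}$ would satisfy \cA{m}. So $q_m\le q_{m-1}$ by~\eqref{eq:least}. Hence $L_m$ lies below $L_{m-1}$ to the left of $N$, and \cA{m} implies \cB{m} for $m<M$. Condition~(i) supplies \cB{M}. Since the $L_m$ are lines, the three inequalities at the extreme counts control all other counts. When $n(e^\epsilon-1)\ge2k$, subtracting two consecutive steps of the recursion gives $r_m\le\lambda r_{m-1}$, which implies~(ii).
\end{IEEEproof}

The hypothesis $n(e^\epsilon-1)\ge2k$ says that $q_0\le1/3$. For the values $k=9$ and $n=1000$ used in the experiments of~\cite{roo}, it holds for every $\epsilon\ge0.018$.

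\subsection{Counterexamples to the Unrestricted Statement}
Neither condition in Theorem~\ref{th:ds} can be dropped.

\begin{example}
Let $k=2$, $n=3$ and $e^\epsilon=3/2$. Then $q_0=4/7$ and $q_1=2/7$. The neighbors $(1,1,2)$ and $(1,2,2)$ both have smallest count $1$. They output the letter $1$ with probabilities $13/21$ and $8/21$. The ratio is $13/8>e^\epsilon$.
\end{example}

\begin{example}
Let $k=81$, $n=243$ and $e^\epsilon=10/9$, so that (i) holds. Then $q_0=3/4$, $q_1=59/80$ and $q_2=7/10$. Take neighbors with count vectors $(83,2,2,2,\dots,2)$ and $(83,1,3,2,\dots,2)$. They output the letter $1$ with probabilities $27/243$ and $24/243$. The ratio is $9/8>e^\epsilon$.
\end{example}

The examples correspond to two gaps in~\cite{roo}. First, the induction in Lemma~3 there needs the coefficient of $q_{m-1}$ in~\eqref{eq:rec} to be nonnegative, but it is negative at $m=M<N$. Second, the inequality $r_m<\lambda r_{m-1}$ is assumed in \cite[Eq.~(55)]{roo} without proof, and it fails at $m=2$ in Example~2.

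The constant $2$ in Theorem~\ref{th:ds} is optimal. Given $0<t<2$, choose $k\ge2$ with $2-1/k>t$, put $n=2k-1$, and define $\epsilon$ by $n(e^\epsilon-1)=tk$. Then $M=1<N$ and $e^\epsilon-1<1$, so (i) fails.

\subsection{A Correction for All Parameters}
Define \emph{corrected DS-ROO} by changing only line~2 of Algorithm~2: let $q_m$ be the least nonnegative number that satisfies all of \cA{m}, \cB{m} and \cC{m}. Solving the three inequalities for $r_m$ gives the explicit rule
\begin{multline*}
r_m=\min\Big\{1,\ \frac{a+(N-m-1)r_{m-1}}{\lambda(N-m)},\\
\frac{a}{1+(\lambda-1)(N-m)},\ \lambda r_{m-1}+\frac{a}{h_m-N}\Big\}.
\end{multline*}
The original rule~\eqref{eq:rec} keeps only the first two terms.

\begin{theorem}\label{th:fix}
For all $k\ge2$, $n\ge1$ and $\epsilon>0$, corrected DS-ROO is $\epsilon$-DP and has $q_0\ge q_1\ge\dots\ge q_M\ge0$. Whenever Algorithm~2 is $\epsilon$-DP, the two algorithms are identical.
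\end{theorem}

Appendix~\ref{app:fix} contains the proof.

\section{Conclusion}
The privacy of DS-ROO reduces to three inequalities between lines through a common point. The original recursion enforces one of them, and the other two follow when $n(e^\epsilon-1)\ge2k$. Below this threshold they can fail, and enforcing all three restores privacy. In that range our criterion for the original algorithm is a check of $\lfloor n/k\rfloor$ explicit inequalities, which we have not reduced to a closed form in $n$, $k$ and $\epsilon$.

\appendix
\subsection{Proof of Theorem~\ref{th:roo}}\label{app:roo}
\textbf{Privacy Analysis.} A letter of count $c$ has probability $q/k+(1-q)c/n$. This is at least $q/k$, and it grows by at most $(1-q)/n$ on passing to a neighbor. So it grows by a factor of at most $1+k(1-q)/(nq)$.

\textbf{Utility Analysis.} The entry $X_I$ has distribution $P$. The output $Y$ differs from $X_I$ exactly when the algorithm obscures and $U\ne X_I$. Therefore
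\[
d_{TV}(Q,P)\le\Pr\{Y\ne X_I\}=q(1-1/k).
\]
Putting $q=k\alpha/(k-1)$ into $n=k(1-q)/(q(e^\epsilon-1))$ gives~\eqref{eq:n}.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:ds}}\label{app:ds}
We use two facts about the lines~\eqref{eq:line}. If $0\le r_i\le r_j$, then:
\begin{itemize}
\item (F1) $L_j(c)\le L_i(c)$ for all $c\le N$.
\item (F2) If $L_i(c+1)\le\lambda L_j(c)$ holds at some $c$, it holds at every larger $c$, because $r_i\le\lambda r_j$.
\end{itemize}
Steps 1 and 2 show that (i) and (ii) imply privacy. Step~3 derives (i) and (ii) from $n(e^\epsilon-1)\ge2k$, that is, from $a\ge2$. The ``only if'' part is Lemma~\ref{lm:nec} in Appendix~\ref{app:add}.

\textbf{Step 1.} \emph{The sequence $q_m$ of Algorithm~2 is non-increasing. It satisfies \cA{m} for $1\le m\le M$ and \cB{m} for $0\le m<M$. Under (i), it also satisfies \cB{M}.}

We induct on $m$, starting from \cB{0} and $q_0<1$. Let $1\le m\le M$, and suppose that \cB{m-1} holds and $q_{m-1}<1$. By (F2),
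\begin{equation}\label{eq:stay}
L_{m-1}(m+1)\le\lambda L_{m-1}(m).
\end{equation}
This says that the choice $q_m=q_{m-1}$ satisfies \cA{m} and \cB{m}. If $m=N$, the algorithm makes that choice. Otherwise~\eqref{eq:least} gives \cA{m} and $q_m\le q_{m-1}$. If $m<M$, then $m+1\le N$, so (F1) yields \cB{m}:
\[
L_m(m+1)\le L_{m-1}(m+1)\le\lambda L_m(m).
\]
We have also obtained \cB{M} when $M=0$ or $M=N$. In the remaining case of (i), it follows from
\[
L_M(M+1)-L_M(M)\le1\le(\lambda-1)M\le(\lambda-1)L_M(M).
\]

\textbf{Step 2.} \emph{Any sequence $1\ge q_0\ge\dots\ge q_M\ge0$ that satisfies \cB{0}, and \cA{m}, \cB{m}, \cC{m} for $1\le m\le M$, gives an $\epsilon$-DP sampler.}

Let neighbors $x^n,\tilde x^n$ have smallest counts $m,\tilde m$, and let a letter $y$ have counts $c,\tilde c$ in them. Then $c\ge m$, $\tilde c\le c+1$ and $|\tilde m-m|\le1$. We must show that $L_{\tilde m}(\tilde c)\le\lambda L_m(c)$.

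Applying (F2) to \cB{m} and \cA{m} gives
\[
L_j(\tilde c)\le L_j(c+1)\le\lambda L_m(c)
\]
for $j=m$ and, if $m\ge1$, for $j=m-1$. This settles the case $\tilde m\le m$. By (F1), it also settles the case $\tilde m=m+1$ with $\tilde c\le N$.

Now let $\tilde m=m+1$ and $N<\tilde c\le h_{m+1}$. Since the smallest count rises, the one letter that gains an entry ends with count $m+1\le N$. That letter is not $y$, so $\tilde c\le c$. The affine inequality $L_{m+1}\le\lambda L_m$ holds at $N$, and it holds at $h_{m+1}$ by \cC{m+1}. It therefore holds at $\tilde c$, and
\[
L_{m+1}(\tilde c)\le\lambda L_m(\tilde c)\le\lambda L_m(c).
\]

\textbf{Step 3.} \emph{If $a\ge2$, then (i) and (ii) hold.}

If $M\ge1$, then $M>N/2$ and $(\lambda-1)M>a/2\ge1$. This proves (i). Since $h_m\ge N$, condition (ii) follows from~\eqref{eq:line} once we show that $r_m\le\lambda r_{m-1}$ for $1\le m\le M$.

Put $r_{-1}=r_0$. Then this bound holds at $m=0$, and \cA{0} is the equality \cB{0}. Assume the bound at some $m<M$. It is immediate at $m+1$ if $m+1=N$ or $\lambda r_m\ge1$. So suppose that $d=N-m-1>0$ and $\lambda r_m<1$. Then $q_m>0$, so \cA{m} is an equality. Written out, \cA{m} and \cA{m+1} are
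\begin{align*}
\lambda(d+1)r_m&=a+d\,r_{m-1},\\
\lambda d\,r_{m+1}&\le a+(d-1)r_m .
\end{align*}
Subtract $\lambda$ times the first from the second:
\begin{multline*}
\lambda d\,(r_{m+1}-\lambda r_m)\le d\,(r_m-\lambda r_{m-1})\\
+(\lambda-1)\big((\lambda+1)r_m-a\big).
\end{multline*}
The first term on the right is at most $0$ by induction. The second is negative, since $(\lambda+1)r_m\le2\lambda r_m<2\le a$. Hence $r_{m+1}\le\lambda r_m$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:fix}}\label{app:fix}
As in Step~1, \cB{m-1} and $q_{m-1}<1$ imply~\eqref{eq:stay}. So the choice $q_m=q_{m-1}$ satisfies \cA{m} and \cB{m}, and it satisfies \cC{m} because $\lambda>1$. By induction, the corrected sequence is non-increasing and satisfies all three inequalities. Step~2 shows that the sampler is $\epsilon$-DP.

Now suppose that Algorithm~2 is $\epsilon$-DP. By Theorem~\ref{th:ds} and Step~1, its sequence satisfies all three inequalities. For $1\le m<N$, its $q_m$ is the least nonnegative solution of \cA{m}, hence also the least nonnegative solution of all three. The two sequences agree by induction.\hfill\IEEEQED

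\subsection{Additional Proofs}\label{app:add}
The next lemma shows that no true case of \cite[Theorem~2]{roo} has been left out. None of the privacy guarantees above depends on it.

\begin{lemma}\label{lm:nec}
If Algorithm~2 is $\epsilon$-DP, then (i) and (ii) hold.
\end{lemma}
\begin{IEEEproof}
Suppose that (i) fails, so $1\le M<N$ and $(\lambda-1)M<1$. Take a dataset whose counts all lie in $\{M,M+1\}$. Both values occur. Moving one entry from a letter of count $M+1$ to a letter of count $M$ leaves the smallest count at $M$, so privacy forces \cB{M}.

If $q_M=0$, then \cB{M} reads $M+1\le\lambda M$, which is false. If $q_M>0$, then \cA{M} is an equality. Inequality~\eqref{eq:stay} is strict, because its slack exceeds that of \cB{m-1} by $(\lambda-1)r_{m-1}>0$. Hence $q_M\ne q_{M-1}$, and so $r_M>r_{M-1}$ by Step~1. Since $M+1>N$,
\[
L_M(M+1)>L_{M-1}(M+1)=\lambda L_M(M),
\]
which again contradicts \cB{M}. This proves (i).

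For (ii), let $1\le m\le M$. If $k\ge3$, take neighbors with count vectors $(h_m,m,m,\dots,m)$ and $(h_m,m-1,m+1,m,\dots,m)$. Privacy for the first letter gives \cC{m}. If $k=2$, then $h_m-N=N-m$, and \cA{m} gives
\begin{align*}
L_m(h_m)-L_{m-1}(h_m)&=L_{m-1}(m)-L_m(m)\\
&\le(\lambda-1)L_m(m).
\end{align*}
Since $L_m(m)\le N\le L_{m-1}(h_m)$, this implies \cC{m}.
\end{IEEEproof}

\end{document}
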